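\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{update}[theorem]{Update}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\dmax}{\delta_{\max}}
\DeclareMathOperator{\dist}{dist}

\title{Traditional Trust-Region Methods Are One Step from Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trust region methods with a traditional radius update are regarded as suboptimal for nonconvex optimization, since they can need on the order of $\eps^{-2}$ iterations to bring the gradient norm below $\eps$. It is shown here that their iterates nevertheless approach stationary points at the optimal rate. If the Hessian is Lipschitz continuous, then for every $\eps$ all but $\Ocal(\eps^{-3/2})$ iterates of the unmodified method lie within $\Ocal(\sqrt\eps)$ of an approximate second-order stationary point. One final step, which needs no further evaluation and no Lipschitz constant, reaches such a point. More generally, the worst-case number of iterates at distance more than $d$ from the approximately stationary points is determined up to a constant factor. The case $d=0$ answers a question of Curtis, Lubberts, and Robinson. The final step cannot be omitted: on the same class of functions, the method alone may never produce a small gradient.
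\end{abstract}

\section{Introduction}\label{sec.intro}

This paper concerns the worst-case behavior of the textbook trust region Newton method on the problem
\begin{equation}\label{prob}
\min_{x\in\R^n}\ f(x),
\end{equation}
where $f$ is smooth and possibly nonconvex. In this method the model is the Taylor quadratic, and the radius is adjusted by comparing actual and predicted reductions~\cite{CGT00}.

\subsection{Contributions}

When the Hessians are bounded, the traditional method finds a gradient of norm at most $\eps_g$ in $\Ocal(\eps_g^{-2})$ iterations~\cite{GST08}, and this exponent is attained~\cite{CGT10,CGT13}. If the Hessian must also have no eigenvalue below $-\eps_H$, the standard bound is $\Ocal(\max\{\eps_g^{-2}\eps_H^{-1},\eps_H^{-3}\})$~\cite{CGT12}; see also~\cite{RB26}. The optimal order in $\eps_g$ is $\eps_g^{-3/2}$~\cite{CDHS20,NP06}. The trust region methods known to attain it fix the radius in terms of the tolerance and a Lipschitz constant (an idea of Ye, see~\cite[Section~2.5]{CLR18}), regularize the model~\cite{CRRW21}, or alter the acceptance test~\cite{CRS17,HH24,Sir26}. Recent lower bounds for conventional radius rules~\cite{JMJT26} support the view that such changes are needed. In another direction, Curtis, Lubberts, and Robinson~\cite{CLR18} tie the radius to a stationarity measure and bound the \emph{total} number of nonstationary iterations by $\Ocal(\max\{\eps_g^{-2},\eps_H^{-3}\})$. They leave open whether a result of this kind holds for a traditional update.

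In Section~\ref{sec.key} we prove that a traditional update ties the radius to a stationarity measure on its own. From this we deduce in Section~\ref{sec.count} that the number of iterates at distance more than $d$ from every $(\eps_g,\eps_H)$-stationary point is, for small tolerances, at most a constant times
\begin{equation}\label{eq.headline}
\Delta\,\max\left\{\frac{L^{1/2}}{\eps_g^{3/2}},\ \frac{L^2}{\eps_H^3},\ \min\left\{\frac{1}{\eps_g d},\frac{\kappa}{\eps_g^2}\right\}\right\}.
\end{equation}
Here $\Delta$ is the initial optimality gap, $L$ is the Lipschitz constant of the Hessian, and $\kappa\le\infty$ bounds the norms of the Hessians. The choice $d=0$ gives the order obtained in~\cite{CLR18}, while $d=\sqrt{\eps_g/L}$ gives the optimal order. Section~\ref{sec.final} turns the latter into a guarantee in the usual sense, with optimal dependence on $\Delta$, $L$, and $\eps_g$, by appending a single step to the run. Section~\ref{sec.sharp} shows that~\eqref{eq.headline} is sharp in two variables, and that without the final step the method can fail when $\kappa=\infty$. Section~\ref{sec.other} treats Cauchy steps, constraints, and models of any order.

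Three earlier ideas are used. The best model decrease over a ball was studied as a criticality measure by Cartis, Gould, and Toint~\cite{CGT18}, who bound the first time at which it is small. Drusvyatskiy, Ioffe, and Lewis~\cite{DIL21} showed that a small model decrease certifies a \emph{nearby} point that is nearly stationary. Expansion of the radius is used in~\cite[Section~6.6]{CGT00} to prove, without a rate, that all limit points are second-order stationary.

\subsection{Notation and Standing Assumption}

We write $g:=\nabla f$ and $H:=\nabla^2f$, and $\lambda(x)$ is the smallest eigenvalue of $H(x)$. A subscript $k$ indicates evaluation at the iterate $x_k$. Norms are Euclidean, and $\log_+:=\max\{\log,0\}$. The set of \emph{$(\eps_g,\eps_H)$-stationary points} is
\[
\Xcal(\eps_g,\eps_H):=\{x\in\R^n:\ \|g(x)\|\le\eps_g\ \text{and}\ \lambda(x)\ge-\eps_H\}.
\]
Except in Theorem~\ref{thm.general}, we work under the following assumption.

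\begin{assumption}\label{ass.main}
The Hessian of $f$ exists on $\R^n$ and is Lipschitz continuous with constant $L>0$, and $f_{\inf}:=\inf f$ is finite.
\end{assumption}

We set $\Delta:=f_0-f_{\inf}$ and $m_x(s):=f(x)+g(x)^Ts+\frac12s^TH(x)s$. Under Assumption~\ref{ass.main}, the function $\lambda$ is Lipschitz continuous with constant $L$, and Taylor's theorem gives
\begin{equation}\label{eq.taylor}
|f(x+s)-m_x(s)|\le\tfrac16L\|s\|^3
\quad\text{and}\quad
\|g(x+s)-g(x)-H(x)s\|\le\tfrac12L\|s\|^2.
\end{equation}

\section{A Traditional Trust Region Algorithm}\label{sec.main}

The algorithm is stated in Section~\ref{sec.alg}, and the lemmas on which our upper bounds rest are proved in Section~\ref{sec.key}. We count nonstationary iterates in Section~\ref{sec.count} and analyze the final step in Section~\ref{sec.final}. Matching examples follow in Section~\ref{sec.sharp}, and extensions in Section~\ref{sec.other}.

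\subsection{The Algorithm}\label{sec.alg}

The largest decrease of the model in a ball of radius $t$ is
\[
\phi(x,t):=\max_{\|s\|\le t}\ \{m_x(0)-m_x(s)\}.
\]
With $m_k:=m_{x_k}$ and a radius $\delta_k>0$, Algorithm~\ref{alg} asks for a step that achieves a fixed fraction $\beta\in(0,1]$ of this decrease:
\begin{equation}\label{eq.step}
\|s_k\|\le\delta_k
\quad\text{and}\quad
\pi_k:=m_k(0)-m_k(s_k)\ge\beta\,\phi(x_k,\delta_k).
\end{equation}
We call $\pi_k$ the predicted reduction, and we call the step \emph{exact} if $\pi_k=\phi(x_k,\delta_k)$.

\begin{algorithm}[ht]
\caption{Traditional trust region algorithm}\label{alg}
\begin{algorithmic}[1]
\State Choose $x_0\in\R^n$, $0<\eta\le\eta_1\le\eta_2<1$, $0<\gamma_c<1<\gamma_e$, $\delta_0>0$, and $\dmax\in[\delta_0,\infty]$.
\For{$k=0,1,2,\dots$}
\State If $g_k=0$ and $\lambda_k\ge0$, then stop.
\State Compute $s_k$ satisfying~\eqref{eq.step} and set $\rho_k\gets(f_k-f(x_k+s_k))/\pi_k$.
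\State Set $x_{k+1}\gets x_k+s_k$ if $\rho_k\ge\eta$, and $x_{k+1}\gets x_k$ otherwise.
\If{$\rho_k<\eta_1$}
\State Set $\delta_{k+1}\gets\gamma_c\delta_k$.
\ElsIf{$\rho_k<\eta_2$}
\State Set $\delta_{k+1}\gets\delta_k$.
\Else
\State Set $\delta_{k+1}$ by Update~\ref{up.A} or Update~\ref{up.B}.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Both of the usual ways of enlarging the radius are allowed.

\begin{update}\label{up.A}
Set $\delta_{k+1}\gets\min\{\gamma_e\delta_k,\dmax\}$.
\end{update}

\begin{update}\label{up.B}
Set $\delta_{k+1}\gets\min\{\max\{\gamma_e\|s_k\|,\delta_k\},\dmax\}$.
\end{update}

When Update~\ref{up.B} is used, we also require that, for some fixed $\gamma\in(1,\gamma_e]$,
\begin{equation}\label{eq.stepB}
\text{either $s_k$ minimizes $m_k$ over $\R^n$}\quad\text{or}\quad\gamma_e\|s_k\|\ge\gamma\delta_k.
\end{equation}
When Update~\ref{up.A} is used, we put $\gamma:=\gamma_e$. Exact steps satisfy~\eqref{eq.step} and~\eqref{eq.stepB} with $\beta=1$ and $\gamma=\gamma_e$, and the solver of Mor\'e and Sorensen~\cite{MS83} is designed to meet conditions of this kind. Update~\ref{up.B} with $\eta=\eta_1=\eta_2$ and $\dmax=\infty$ is the traditional strategy discussed in~\cite{CLR18}, except that we exclude $\gamma_e=1$.

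The set of \emph{successful} iterations is $\Scal:=\{k:\rho_k\ge\eta\}$. The letters $C$ and $c$ denote positive constants that may change between occurrences and depend only on $\eta,\eta_1,\eta_2,\gamma_c,\gamma_e,\gamma$, and $\beta$. In particular, they do not depend on $f$, $n$, $\delta_0$, or $\dmax$.

\subsection{Key Results on the Radius and the Predicted Reduction}\label{sec.key}

The difficulty identified in~\cite{CLR18} is that a stationarity measure may jump after a successful step, leaving the radius too small. Our first lemma says that this cannot happen to a measure that grows no faster than the distance traveled.

\begin{lemma}\label{lem.radius}
Let $c_0\in(0,1]$, and let $\{a_k\}$ be nonnegative numbers such that, for every iteration $k$,
\begin{itemize}
\item[(a)] $a_{k+1}\le a_k+\|x_{k+1}-x_k\|$;
\item[(b)] if $\delta_k\le c_0a_k$, then $\rho_k\ge\eta_2$;
\item[(c)] if $\rho_k\ge\eta_2$, then $\delta_{k+1}\ge\min\{\gamma\delta_k,\dmax\}$ or $a_{k+1}\le\delta_k$.
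\end{itemize}
Then $\delta_k\ge\theta\min\{a_k,\delta_0\}$ for all $k$, where $\theta:=\min\{\frac12\gamma_cc_0,\gamma-1\}\in(0,1)$.
\end{lemma}
\begin{proof}
The claim is clear for $k=0$. Suppose that it holds for $k$.

\underline{Case 1:} $\rho_k<\eta_2$. By (b) we have $a_k<\delta_k/c_0$. Then (a) and $\delta_{k+1}\ge\gamma_c\delta_k$ give
\[
a_{k+1}\le a_k+\delta_k\le2\delta_k/c_0\le\delta_{k+1}/\theta.
\]

\underline{Case 2:} $\rho_k\ge\eta_2$, so that $\delta_{k+1}\ge\delta_k$. If $a_{k+1}\le\delta_k$ or $\delta_{k+1}=\dmax$, then $\delta_{k+1}\ge\min\{a_{k+1},\delta_0\}$. Otherwise (c), the induction hypothesis, and (a) give
\[
\delta_{k+1}\ge\gamma\delta_k\ge\delta_k+\theta\delta_k\ge\theta\big(\min\{a_k,\delta_0\}+\delta_k\big)\ge\theta\min\{a_{k+1},\delta_0\}.\qedhere
\]
\end{proof}

We apply the lemma to the following measure, which has the units of a length:
\begin{equation}\label{def.omega}
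\omega(x):=\min\big\{r\ge0:\ f(y)\ge f(x)-L(\|y-x\|+r)^3\ \text{for all $y\in\R^n$}\big\}.
\end{equation}
The set in~\eqref{def.omega} is closed and contains $((f(x)-f_{\inf})/L)^{1/3}$. Hence the minimum exists, and $L\omega_k^3\le\Delta$ for all $k$. The algorithm never computes $\omega$.

The next result supplies conditions (a) and (c).

\begin{lemma}\label{lem.drift}
If $f(x+s)\le f(x)$, then $\omega(x+s)\le\omega(x)+\|s\|$. If $s$ minimizes $m_x$ over $\R^n$, then $\omega(x+s)\le\|s\|$.
\end{lemma}
\begin{proof}
Let $y\in\R^n$ and $R:=\|y-x-s\|$, so that $\|y-x\|\le R+\|s\|$. In the first situation,
\[
f(y)\ge f(x)-L(\|y-x\|+\omega(x))^3\ge f(x+s)-L(R+\|s\|+\omega(x))^3.
\]
In the second, two applications of~\eqref{eq.taylor} yield
\[
f(y)\ge m_x(s)-\tfrac16L\|y-x\|^3\ge f(x+s)-\tfrac16L\|s\|^3-\tfrac16L\|y-x\|^3\ge f(x+s)-L(R+\|s\|)^3.\qedhere
\]
\end{proof}

Although $\omega$ is defined through the values of $f$ on all of $\R^n$, it controls the model decrease from both sides.

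\begin{lemma}\label{lem.phi}
For all $x\in\R^n$ and $t>0$,
\[
\tfrac56L\,\omega(x)\min\{t,\omega(x)\}^2\le\phi(x,t)\le\tfrac76L\,(t+\omega(x))^3.
\]
\end{lemma}
\begin{proof}
If $\|s\|\le t$, then~\eqref{eq.taylor} and~\eqref{def.omega} give $m_x(0)-m_x(s)\le L(t+\omega(x))^3+\frac16Lt^3$. This proves the upper bound.

For the lower bound we may assume $\omega(x)>0$. Let $0<r<\omega(x)$. By~\eqref{def.omega}, some $s$ satisfies $f(x)-f(x+s)>L(\|s\|+r)^3$, and then~\eqref{eq.taylor} gives
\[
m_x(0)-m_x(s)\ge\tfrac56L(\|s\|+r)^3.
\]
If $g(x)^Ts>0$, then $m_x(-s)<m_x(s)$, so we may replace $s$ by $-s$ in this inequality. Thus we may assume $g(x)^Ts\le0$. Put $\sigma:=\min\{t,r\}/(\|s\|+r)\in(0,1]$. Then $\|\sigma s\|\le t$ and $-\sigma g(x)^Ts\ge-\sigma^2g(x)^Ts$, so that
\[
\phi(x,t)\ge m_x(0)-m_x(\sigma s)\ge\sigma^2\big(m_x(0)-m_x(s)\big)\ge\tfrac56L\,r\min\{t,r\}^2.
\]
Letting $r$ increase to $\omega(x)$ completes the proof.
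\end{proof}

We can now bound the radius and the predicted reduction in \emph{every} iteration. Let $\bar\omega_k:=\min\{\omega_k,\delta_0\}$, let $\theta$ be the constant of Lemma~\ref{lem.radius} for $c_0=\beta(1-\eta_2)$, and let $\mu:=\frac56\beta\theta^2$.

\begin{lemma}\label{lem.main}
In every iteration $k$,
\begin{equation}\label{eq.main}
\delta_k\ge\theta\,\bar\omega_k
\quad\text{and}\quad
\pi_k\ge\mu L\,\bar\omega_k^3.
\end{equation}
\end{lemma}
\begin{proof}
We check the conditions of Lemma~\ref{lem.radius} for $a_k=\omega_k$. Condition (a) follows from Lemma~\ref{lem.drift} and $f_{k+1}\le f_k$. Condition (c) is immediate for Update~\ref{up.A}. For Update~\ref{up.B} it follows from~\eqref{eq.stepB} and the second part of Lemma~\ref{lem.drift}. If $\delta_k\le c_0\omega_k$, then~\eqref{eq.taylor}, \eqref{eq.step}, and Lemma~\ref{lem.phi} give
\[
|\rho_k-1|\le\frac{\frac16L\delta_k^3}{\frac56\beta L\omega_k\delta_k^2}=\frac{\delta_k}{5\beta\omega_k}\le1-\eta_2,
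\]
which is (b). This proves the first inequality in~\eqref{eq.main}. The second follows from the first, \eqref{eq.step}, and Lemma~\ref{lem.phi}.
\end{proof}

We next record what a small value of $\omega$ says about the derivatives.

\begin{lemma}\label{lem.small}
Let $0<t\le r$ and $\omega(x)\le r$. Then $\lambda(x)\ge-20Lr$, and every minimizer $s$ of $m_x$ subject to $\|s\|\le t$ satisfies $\|g(x)+H(x)s\|\le20Lr^3/t$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem.phi}, we have $\phi(x,t)\le\phi(x,r)\le10Lr^3$. A step of length $r$ along a suitably signed eigenvector for $\lambda(x)$ shows that $\phi(x,r)\ge-\frac12\lambda(x)r^2$, which gives the first claim. By the optimality conditions for the subproblem~\cite{MS83}, there is $\xi\ge0$ with
\[
(H(x)+\xi I)s=-g(x),\qquad H(x)+\xi I\succeq0,\qquad\xi(t-\|s\|)=0.
\]
Hence $\phi(x,t)=\frac12s^T(H(x)+\xi I)s+\frac12\xi t^2\ge\frac12\xi t^2$, and $\|g(x)+H(x)s\|=\xi t\le2\phi(x,t)/t$.
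\end{proof}

Our last preliminary result is the usual count of unsuccessful iterations.

\begin{lemma}\label{lem.total}
Suppose that $\pi_k\ge p>0$ for $k=0,\dots,K-1$, and that $N$ of these iterations are successful. Then $N\le\Delta/(\eta p)$ and $K\le C\big(N+1+\log_+(L\delta_0^3/p)\big)$.
\end{lemma}
\begin{proof}
Each successful iteration decreases $f$ by at least $\eta p$, which bounds $N$. The radius decreases only if $\rho_k<\eta_1$, and by~\eqref{eq.taylor} this requires $\frac16L\delta_k^3>(1-\eta_1)p$. Therefore
\[
\min\big\{\delta_0,\ \gamma_c(6(1-\eta_1)p/L)^{1/3}\big\}\le\delta_K\le\delta_0\,\gamma_e^{N}\gamma_c^{K-N}.
\]
Taking logarithms bounds $K$.
\end{proof}

\subsection{A Bound on the Number of Nonstationary Iterates}\label{sec.count}

Fix $\eps_g>0$, $\eps_H>0$, and $d\ge0$. None of these is known to the algorithm. We wish to bound the sizes of
\begin{align*}
\Kcal(\eps_g,\eps_H,d)&:=\{k:\ \dist(x_k,\Xcal(\eps_g,\eps_H))>d\}\\
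\text{and}\quad\Scal(\eps_g,\eps_H,d)&:=\Scal\cap\Kcal(\eps_g,\eps_H,d).
\end{align*}
The proof of Theorem~\ref{thm.count} shows that each point $x_k$ with $k\in\Kcal(\eps_g,\eps_H,d)$ is eventually left by a successful step. The second set therefore counts the distinct iterates among these points. Let $\kappa\in(0,\infty]$ satisfy $\|H_k\|\le\kappa$ for all $k$, and define
\begin{equation}\label{def.P}
P_*:=\min\left\{\frac{\eps_g^{3/2}}{L^{1/2}},\frac{\eps_H^3}{L^2}\right\}
\quad\text{and}\quad
P:=\min\Big\{P_*,\ \eps_g\max\Big\{d,\frac{\eps_g}{\kappa}\Big\}\Big\}.
\end{equation}
Thus $\Delta/P$ is the quantity~\eqref{eq.headline}. To exhibit a stationary point near $x$, we use the step
\begin{equation}\label{def.final}
\hat s(x):=\operatorname*{argmin}_{s\in\R^n}\big\{\|s\|:\ \|g(x)+H(x)s\|\le\tfrac12\eps_g\big\},
\end{equation}
which is uniquely defined whenever its convex constraint is feasible.

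We first show that this step is short and reaches a stationary point when $\omega(x)$ is small.

\begin{lemma}\label{lem.final}
Let $0<Q\le P_*$ and $r:=\frac1{21}(Q/L)^{1/3}$. If $\omega(x)\le r$, then $\hat s(x)$ exists and
\[
\|\hat s(x)\|\le\frac{Q}{2\eps_g},\qquad x+\hat s(x)\in\Xcal(\eps_g,\eps_H),\qquad\lambda(x)\ge-\eps_H.
\]
\end{lemma}
\begin{proof}
Since $Q\le P_*$, we have $441Lr^2\le\eps_g$ and $21Lr\le\eps_H$. Hence $t:=40Lr^3/\eps_g$ satisfies $t\le r$ and $t\le Q/(2\eps_g)$. Lemma~\ref{lem.small} provides a feasible point of~\eqref{def.final} of norm at most $t$, so $\hat s:=\hat s(x)$ exists and $\|\hat s\|\le t$. By~\eqref{eq.taylor},
\[
\|g(x+\hat s)\|\le\tfrac12\eps_g+\tfrac12Lr^2\le\eps_g.
\]
Lemma~\ref{lem.small} also gives $\lambda(x)\ge-20Lr\ge-\eps_H$, and so $\lambda(x+\hat s)\ge-21Lr\ge-\eps_H$.
\end{proof}

Combining this lemma with Lemma~\ref{lem.main} gives our main bound.

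\begin{theorem}\label{thm.count}
If $0<P\le L\delta_0^3$, then
\begin{equation}\label{eq.count}
|\Scal(\eps_g,\eps_H,d)|\le C\,\frac{\Delta}{P}.
\end{equation}
Moreover, the first index outside $\Kcal(\eps_g,\eps_H,d)$ is at most $C\big(\Delta/P+1+\log(L\delta_0^3/P)\big)$. If $\dmax<\infty$, then also
\begin{equation}\label{eq.countall}
|\Kcal(\eps_g,\eps_H,d)|\le C\,\frac{\Delta}{P}\left(1+\log\frac{L\dmax^3}{P}\right).
\end{equation}
\end{theorem}
\begin{proof}
Let $r:=\frac1{21}(P/L)^{1/3}\le\delta_0$, and suppose that $\omega_k\le r$. By Lemma~\ref{lem.final} with $Q=P$, the point $x_k+\hat s(x_k)$ lies in $\Xcal(\eps_g,\eps_H)$, and $\|\hat s(x_k)\|\le\frac12\max\{d,\eps_g/\kappa\}$. If $d\ge\eps_g/\kappa$, this point is within $d$ of $x_k$. If $d<\eps_g/\kappa$, then
\[
\|g_k\|\le\tfrac12\eps_g+\kappa\|\hat s(x_k)\|\le\eps_g
\quad\text{and}\quad\lambda_k\ge-\eps_H,
\]
so $x_k$ itself lies in $\Xcal(\eps_g,\eps_H)$.

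It follows that $\omega_k>r$ for every $k\in\Kcal(\eps_g,\eps_H,d)$. For these $k$, Lemma~\ref{lem.main} gives $\delta_k\ge\theta r$ and $\pi_k\ge p:=\mu Lr^3=\mu P/21^3$. Summing $f_k-f_{k+1}\ge\eta p$ over $\Scal(\eps_g,\eps_H,d)$ proves~\eqref{eq.count}, and Lemma~\ref{lem.total} bounds the first index outside $\Kcal(\eps_g,\eps_H,d)$.

Finally, the algorithm does not stop at such a point $x_k$, and each rejected step there multiplies the radius by $\gamma_c$. Since the radius stays at least $\theta r$, a successful step occurs after finitely many rejections. If $\dmax<\infty$, there are at most $\log_{1/\gamma_c}(\dmax/(\theta r))$ of them, which proves~\eqref{eq.countall}.
\end{proof}

Two choices of $d$ deserve comment. For $d=0$ and $\kappa<\infty$, the sets above are the ones studied in~\cite{CLR18}, and~\eqref{eq.count} reads
\[
|\Scal(\eps_g,\eps_H,0)|=\Ocal\big(\max\{\eps_g^{-2},\eps_H^{-3}\}\big).
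\]
A traditional update therefore matches the bound of~\cite{CLR18} on nonstationary iterates, and the term $\eps_g^{-2}\eps_H^{-1}$ of~\cite{CGT12} disappears. Counting all rejected steps costs a logarithmic factor, which Theorem~\ref{thm.sharp} shows to be unavoidable.

For $\eps_H=\sqrt{L\eps_g}$ and $d=\sqrt{\eps_g/L}$, no bound on the Hessians is needed, and~\eqref{eq.count} reads
\[
|\Scal(\eps_g,\eps_H,d)|\le C\Delta L^{1/2}\eps_g^{-3/2}.
\]
The radius rules of~\cite{CLR18} do not have this property. On a function of one variable with slope $-2\eps_g$ on an interval of length $\Delta/(4\eps_g)$, they take steps of length $\Ocal(\eps_g)$. They then produce on the order of $\eps_g^{-2}$ iterates at distance more than one from $\Xcal(\eps_g,\eps_H)$.

\subsection{A Final Step with Optimal Complexity}\label{sec.final}

To return a stationary point, one must know from which iterate to take the step~\eqref{def.final}. Because~\eqref{eq.main} holds in every iteration, the predicted reduction identifies a suitable one.

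\begin{theorem}\label{thm.final}
Suppose that $P_*\le L\delta_0^3$ and that Algorithm~\ref{alg} performs $K$ iterations, where
\[
K\ge C\left(\Delta\max\left\{\frac{L^{1/2}}{\eps_g^{3/2}},\frac{L^2}{\eps_H^3}\right\}+1+\log\frac{L\delta_0^3}{P_*}\right)
\]
for a sufficiently large $C$. If $j$ minimizes $\pi_k$ over $0\le k<K$, then $\hat s(x_j)$ exists and $x_j+\hat s(x_j)\in\Xcal(\eps_g,\eps_H)$.
\end{theorem}
\begin{proof}
Let $r:=\frac1{21}(P_*/L)^{1/3}\le\delta_0$ and $p:=\mu Lr^3$. By Lemma~\ref{lem.total} and the size of $K$, we have $\pi_j<p$. Lemma~\ref{lem.main} then gives $\bar\omega_j<r$, and hence $\omega_j<r$. Now apply Lemma~\ref{lem.final} with $Q=P_*$.
\end{proof}

The final step uses only $g_j$, $H_j$, and $\eps_g$. If a suitable $K$ is not known, one may try $K=1,2,4,\dots$ and test each resulting point. This at most doubles the number of iterations, adds one gradient and one Hessian evaluation per attempt, and leaves the iterates unchanged.

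For $\eps_H=\sqrt{L\eps_g}$, the leading term is $C\Delta L^{1/2}\eps_g^{-3/2}$. This is optimal, since in high dimension every algorithm, even a randomized one with access to all derivatives, needs a constant times $\Delta L^{1/2}\eps_g^{-3/2}$ evaluations to find a gradient of norm at most $\eps_g$ under Assumption~\ref{ass.main}~\cite{CDHS20}. Hamad and Hinder~\cite{HH24} reach the same leading term with a modified ratio test. Jiang et al.~\cite{JMJT26} show that two classes of radius rules containing the conventional one cannot reach it with a universal constant when $\Delta$ and $L$ are unknown. There is no conflict with Theorem~\ref{thm.final}, because in their model every evaluation point must be generated by the radius rule. Thus a single additional point removes the obstruction.

The four drawbacks of a fixed radius listed in~\cite[Section~2.5]{CLR18} are also absent. The constant $L$ is not needed, the subproblems may be solved inexactly, the iterates do not depend on the tolerances, and the radius is free to be large.

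When stationarity implies near optimality, no final step is required.

\begin{corollary}\label{cor.dom}
Suppose that, for some $\tau>0$ and $\alpha\in[1,\frac32)$, we have $f(x)-f_{\inf}\le\tau\|g(x)\|^\alpha$ whenever $f(x)\le f_0+\Delta$. Then $f_k-f_{\inf}\le\eps$ after $\Ocal(\eps^{1-3/(2\alpha)})$ iterations.
\end{corollary}
\begin{proof}
Let $F_k:=f_k-f_{\inf}>0$. Then $g_k\ne0$, so $\omega_k>0$ by the upper bound in Lemma~\ref{lem.phi}. Take $s$ as in Lemma~\ref{lem.small} with $t=r=\omega_k$, and let $y:=x_k+s$. By~\eqref{eq.taylor}, we have $\|g(y)\|\le21L\omega_k^2$ and $f(y)\le f_k+\frac16L\omega_k^3\le f_0+\Delta$. Together with~\eqref{def.omega}, this gives
\[
F_k\le8L\omega_k^3+\tau(21L\omega_k^2)^\alpha.
\]
Since $L\omega_k^3\le\Delta$ and $2\alpha<3$, the right-hand side is $\Ocal(\bar\omega_k^{2\alpha})$. By Lemma~\ref{lem.main}, $\pi_k$ is therefore at least a fixed multiple of $F_k^{3/(2\alpha)}$. The successful iterations with $2^i\eps<F_k\le2^{i+1}\eps$ decrease $f$ by at most $2^{i+1}\eps$ in total, so there are $\Ocal((2^i\eps)^{1-3/(2\alpha)})$ of them. Sum over $i\ge0$ and apply Lemma~\ref{lem.total}.
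\end{proof}

For $\alpha=1$ this is the bound $\Ocal(\eps^{-1/2})$ of cubic regularization on gradient dominated functions~\cite{NP06}. Sirotenko~\cite{Sir26} proved it for the traditional method on convex functions.

\subsection{Examples Showing that the Bounds Are Sharp}\label{sec.sharp}

In this subsection the steps are exact, $n=2$, and $x_0=0$. Either update and any parameter values may be used. We write $\Fcal(L,\Delta,\kappa)$ for the functions on $\R^2$ that satisfy Assumption~\ref{ass.main} with constant $L$, have $f(0)-\inf f\le\Delta$, and have $\|H(x)\|\le\kappa$ everywhere.

Fix a smooth $\chi:\R^2\to[0,1]$ that equals one near the closed disk of radius $\frac18$ about the origin and vanishes outside the disk of radius $\frac14$. Let $V(u,v):=(u-1)v\,\chi(u,v)$. Fix also a smooth $U:\R\to[-1,1]$ with
\[
U=0\ \text{on}\ (-\infty,-\tfrac14],\qquad U(u)=u^2-2u\ \text{near}\ 0,\qquad U=-1\ \text{on}\ [\tfrac14,\infty).
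\]

Our first construction is the Newton chain of~\cite{JMJT26}, which goes back to~\cite{CGT10,CGT13}, modified so that the step lengths and the curvature may grow. Let $G>0$, let $N$ be a positive integer or $\infty$, and let $h:\R^2\to\R$ be smooth with $h\ge h(0,0)>0$. Let $1\le\nu\le\min\{\gamma_e,2\}$, with $\nu=1$ if $\dmax<\infty$. Set
\[
t_k:=\nu^k\delta_0,\qquad y_0:=0,\qquad y_{k+1}:=y_k+t_k,\qquad p_k:=G^2/h(y_k,0),
\]
and define
\begin{equation}\label{def.chain}
f(y,z):=\tfrac12h(y,z)z^2+\sum_{0\le k<N}\left[p_k\,U\Big(\frac{y-y_k}{t_k}\Big)+Gt_k\,V\Big(\frac{y-y_k}{t_k},\frac z{t_k}\Big)\right].
\end{equation}

\begin{lemma}\label{lem.chain}
On the function~\eqref{def.chain}, Algorithm~\ref{alg} has $x_k=(y_k,0)$, $\|g_k\|\ge G$, and $\rho_k=1$ for all $k<N$. Moreover, $f(0)-\inf f\le p_0+\sum_{k<N}p_k$. The second and third derivatives of the sum in~\eqref{def.chain} are bounded by $C_0(G+p_0)$, where $C_0$ depends only on $\delta_0$.
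\end{lemma}
\begin{proof}
The $k$th term of the sum is locally constant outside the strip $|y-y_k|\le\frac14t_k$ and vanishes to the left of it. These strips are disjoint because $t_{k+1}\le2t_k$. Hence the sum is locally finite, and the derivative bounds follow from $t_k\ge\delta_0$ and $p_k\le p_0$. At any point at most one $V$-term is nonzero, and its absolute value is at most $\frac54G|z|$. Since $f(0)=0$, $U\ge-1$, and $\frac12h(0,0)z^2-\frac54G|z|\ge-p_0$, the bound on $f(0)-\inf f$ follows.

At $(y_k,0)$, the value of $f$ is $-\sum_{i<k}p_i$. For $k<N$, the gradient and Hessian there are
\[
-\begin{pmatrix}2p_k/t_k\\ G\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}2p_k/t_k^2&G/t_k\\ G/t_k&G^2/p_k\end{pmatrix}.
\]
This matrix is positive definite, the Newton step is $(t_k,0)$, and its predicted and actual reductions both equal $p_k$. If $x_k=(y_k,0)$ and $\delta_k\ge t_k$, the algorithm therefore takes this step with $\rho_k=1$. Either update then gives $\delta_{k+1}\ge t_{k+1}$, and the claim follows by induction.
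\end{proof}

We now show that Theorem~\ref{thm.count} cannot be improved. The range of $d$ below covers all possible values of $P$, since $P=P_*$ at its right endpoint.

\begin{theorem}\label{thm.sharp}
Fix $L>0$, $\Delta>0$, and $\kappa\in(0,\infty]$. Let $\eps_g$ and $\eps_H$ be sufficiently small, let $0\le d\le\min\{\sqrt{\eps_g/L},\eps_H/L\}$, and suppose that $P>0$. Then some $f\in\Fcal(L,\Delta,\kappa)$ has
\[
|\Scal(\eps_g,\eps_H,d)|\ge c\,\frac\Delta P.
\]
If $P=\eps_H^3/L^2$, then for any finite $D\in[\delta_0,\dmax]$ the function can be chosen so that also
\[
|\Kcal(\eps_g,\eps_H,d)|\ge c\,\frac\Delta P\log\frac{LD^3}{P}.
\]
\end{theorem}
\begin{proof}
Let $d':=\max\{d,\eps_g/\kappa\}$. For small $\eps_g$ we have $d'\le\sqrt{\eps_g/L}$, so that $P=\min\{\eps_gd',\eps_H^3/L^2\}$.

\underline{Case 1:} $P=\eps_gd'$. Use~\eqref{def.chain} with $\nu=1$, $G=2\eps_g$, and the constant $h=\eps_g/(2d')\le\kappa/2$. Then $p_k=8P$, and we take $N=\lfloor\Delta/(8P)\rfloor-1$. Both $G$ and $p_0$ tend to zero with $\eps_g$, uniformly in $d$. Lemma~\ref{lem.chain} thus shows that $f\in\Fcal(L,\Delta,\kappa)$ for small $\eps_g$. We may also assume $d\le\delta_0/8$. If $k<N$ and $(y,z)$ is within $d$ of $x_k$, then
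\[
\frac{\partial f}{\partial z}(y,z)=hz+G\Big(\frac{y-y_k}{\delta_0}-1\Big)\le\tfrac12\eps_g-\tfrac74\eps_g<-\eps_g.
\]
Since $\Xcal(\eps_g,\eps_H)$ is closed, all $k<N$ belong to $\Scal(\eps_g,\eps_H,d)$.

\underline{Case 2:} $P=\eps_H^3/L^2$. Let $R:=M\eps_H/L$, where $M\ge1$ will depend only on $\gamma_c$ and $\gamma_e$. For small $\eps_H$ we have $R<\delta_0$. Put $p:=\frac32\eps_HR^2=\frac32M^2P$ and $N:=\lfloor\Delta/p\rfloor-2$. We first prescribe a run of the algorithm and then build a function that produces it.

\emph{The run.} Let $w_0=0,w_1,\dots$ be the distinct iterates, and let stage $i$ consist of the iterations performed at $w_i$. Every trial step of stage $i$ is $\delta_kv_i$, where $v_i=(1,0)$ for even $i$ and $v_i=(0,1)$ for odd $i$. Call stage $i$ \emph{curved} if $i\ge1$ and $\|w_i-w_{i-1}\|\ge D$, and \emph{flat} otherwise. In a flat stage the first step is accepted. In a curved stage steps are rejected while $\delta_k>R$, and the next step is accepted. Accepted steps have $\rho_k\ge1$ and rejected steps have $\rho_k<0$.

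These rules determine all radii, and all of them exceed $\gamma_cR$. Radii in flat stages are at most $\gamma_eD$ and grow geometrically until they reach $D$. Hence curved stages recur, and each begins with a radius in $[D,\gamma_e^2D]$. We end the prescription after $N$ curved stages.

The origin and the trial points are at mutual distances at least $R_0:=\gamma_c(1-\gamma_c)R$. Indeed, each trial point is at least $\gamma_cR$ from the origin, and two trial points of one stage are at least $(1-\gamma_c)R$ apart. The trial points of stage $i$ all have the same coordinate along $v_{i+1}$, and every later trial point exceeds it by at least $\gamma_cR$.

\emph{The function.} Let $\ell(y,z):=y+z$. Let $W$ be smooth and nonincreasing, with $W=0$ on $(-\infty,\frac14]$ and $W=-1$ on $[\frac34,\infty)$. With $Z$ denoting the set of rejected trial points, define
\begin{align*}
f^0(x):={}&\sum_{i\ \text{curved}}\left[p\,W\Big(\frac{\ell(x-w_i)}{R_0}\Big)-\tfrac32\eps_H\big(v_i^T(x-w_i)\big)^2\chi\Big(\frac{x-w_i}{R_0}\Big)\right]\\
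&+(\gamma_e^2+2)\,p\sum_{\zeta\in Z}\chi\Big(\frac{x-\zeta}{R_0}\Big).
\end{align*}
The terms involving $\chi$ have disjoint supports. The values $\ell(w_i)$ of curved stages are at least $D$ apart, so the terms involving $W$ vary on disjoint strips, and they are constant near every $w_i$. Consequently, the second and third derivatives of $f^0$ are bounded by $C\eps_H$ and $C\eps_H/R=CL/M$, with $C$ independent of $M$ and $D$. We fix $M$ so that the latter bound is at most $L/2$. The former is at most $\kappa/2$ for small $\eps_H$. Also, $f^0(0)=0$ and $f^0\ge-(N+1)p\ge p-\Delta$.

The gradient of $f^0$ vanishes at every $w_i$. In a curved stage, the Hessian at $w_i$ is $-3\eps_Hv_iv_i^T$ and $f^0(w_i)-f^0(w_{i+1})=p$. In a flat stage both are zero. If $\zeta$ is rejected in stage $i$, then $\ell(\zeta-w_i)\le\gamma_e^2D$. At most $\gamma_e^2+1$ of the $W$-terms therefore differ between $w_i$ and $\zeta$, so that $f^0(\zeta)\ge f^0(w_i)+p$.

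Let $f^1$ be a smooth function of compact support that equals $-\ell(w_i)-v_i^T(x-w_i)$ near each of the finitely many points $w_i$. Set $f:=f^0+\sigma f^1$, with $\sigma>0$ so small that $f\in\Fcal(L,\Delta,\kappa)$ and $f(\zeta)>f(w_i)$ whenever $\zeta$ is rejected in stage $i$. The gradient of $f$ at $w_i$ is $-\sigma v_i$, so $\delta_kv_i$ is the only exact step. For an accepted step in a curved stage, the predicted reduction $\sigma\delta_k+\frac32\eps_H\delta_k^2$ is at most the actual reduction $\sigma\delta_k+p$. In a flat stage both reductions equal $\sigma\delta_k$. The algorithm therefore follows the prescribed run.

\emph{The count.} In a curved stage, $\lambda\le-3\eps_H+Ld<-\eps_H$ within distance $d$ of $w_i$. Each of the $N\ge c\Delta/P$ curved stages thus contributes one element to $\Scal(\eps_g,\eps_H,d)$ and at least $\log_{1/\gamma_c}(D/R)$ elements to $\Kcal(\eps_g,\eps_H,d)$. Since $R=M(P/L)^{1/3}$, both bounds follow for small $\eps_H$.
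\end{proof}

If $\dmax=\infty$, then $D$ is arbitrary. For the traditional strategy discussed in~\cite{CLR18}, the number of nonstationary \emph{iterations} therefore admits no bound in terms of $L$, $\Delta$, $\kappa$, and the tolerances, although the number of nonstationary \emph{iterates} does.

It remains to consider $d=0$ and $\kappa=\infty$, where $P=0$ and Theorem~\ref{thm.count} says nothing. The next result shows that the final step is then indispensable.

\begin{theorem}\label{thm.fail}
\begin{itemize}
\item[(i)] If $\dmax=\infty$, there is a function on $\R^2$ satisfying Assumption~\ref{ass.main} on which $\|g_k\|\ge1$ for all $k$.
\item[(ii)] For any $\dmax$, any $L,\Delta>0$, and all sufficiently small $\eps_g$, some $f\in\Fcal(L,\Delta,\infty)$ has $\|g_k\|>\eps_g$ for all $k\le\exp(cL\delta_0\Delta\,\eps_g^{-2})$.
\end{itemize}
\end{theorem}
\begin{proof}
The function $(w,y,z)\mapsto z^2\sqrt{w^2+y^2+z^2}$ is smooth away from the origin and positively homogeneous of degree three, so its third derivatives are bounded. Hence there is an absolute constant $a>0$ such that, with
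\[
h(y,z):=aL\sqrt{\delta_0^2+y^2+z^2},
\]
the Hessian of $\frac12h(y,z)z^2$ is Lipschitz continuous with constant $L/2$. We use this $h$ in Lemma~\ref{lem.chain}.

For (i), take $L=1$ in the definition of $h$, together with $G=1$, $N=\infty$, and $\nu=\min\{\gamma_e,2\}$. Then $y_k$ grows geometrically, so $\sum_kp_k<\infty$. Thus $f$ is bounded below and has bounded third derivatives.

For (ii), take $G=2\eps_g$ and $\nu=1$. Then $p_0=4\eps_g^2/(aL\delta_0)$ and $p_k=p_0/\sqrt{1+k^2}$, so that $f(0)-\inf f\le p_0(3+\log N)$. The choice $N=\lfloor\exp(\Delta/p_0-3)\rfloor$ gives $f\in\Fcal(L,\Delta,\infty)$ for small $\eps_g$.
\end{proof}

Exponential complexity was known for freely chosen model Hessians of growing norm~\cite{DHO24}. In Theorem~\ref{thm.fail} the Hessians and the steps are exact, and Theorem~\ref{thm.final} applies to the very same runs.

\subsection{Other Steps and Other Models}\label{sec.other}

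We give two further applications of Lemma~\ref{lem.radius}. Both use Update~\ref{up.A}, for which condition (c) always holds. The first concerns steps that are only as good as a gradient step and an eigenvector step, as in~\cite{CGT12,CLR18}.

\begin{theorem}\label{thm.cauchy}
Suppose that $\|H(x)\|\le\kappa<\infty$ for all $x$, that Update~\ref{up.A} is used, and that the decrease condition in~\eqref{eq.step} is replaced by
\[
\pi_k\ge\tfrac12\beta\max\big\{\|g_k\|\min\{\|g_k\|/\kappa,\delta_k\},\ -\lambda_k\delta_k^2\big\}.
\]
If $\eps_g\le\kappa\delta_0$ and $\eps_H\le L\delta_0$, then $|\Scal(\eps_g,\eps_H,0)|\le C\Delta\max\{\kappa\eps_g^{-2},L^2\eps_H^{-3}\}$.
\end{theorem}
\begin{proof}
Let $a_k:=\max\{\|g_k\|/\kappa,-\lambda_k/L\}$, which satisfies condition (a). The model error at $s_k$ is at most $\min\{\kappa\delta_k^2,\frac16L\delta_k^3\}$. If $\delta_k\le a_k$, then $\pi_k\ge\frac12\beta\kappa a_k\delta_k$ or $\pi_k\ge\frac12\beta La_k\delta_k^2$, according to which term defines $a_k$. In both cases $|\rho_k-1|\le2\delta_k/(\beta a_k)$. Thus (b) holds with $c_0=\frac12\beta(1-\eta_2)$, and $\delta_k\ge c\min\{a_k,\delta_0\}$. It follows that $\pi_k\ge c\eps_g^2/\kappa$ if $\|g_k\|>\eps_g$, and that $\pi_k\ge c\eps_H^3/L^2$ if $\lambda_k<-\eps_H$. Summing the decreases over $\Scal(\eps_g,\eps_H,0)$ completes the proof.
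\end{proof}

The second application shows that the first-order content of Theorem~\ref{thm.count} is not special to quadratic models. We adopt the setting of Taylor-like models from~\cite{DIL21}. Let $(X,\dist)$ be a complete metric space, and let $f:X\to\R$ be lower semicontinuous and bounded below. Suppose that each $x\in X$ has a model $M_x:X\to\R$ with
\begin{equation}\label{eq.taylorlike}
|f(y)-M_x(y)|\le L\dist(x,y)^q\quad\text{for all $y\in X$},
\end{equation}
where $L>0$ and $q>1$. The gradient norm is replaced by the slope, so that the target set is
\[
\Xcal_\eps:=\Big\{x\in X:\ \limsup_{y\to x}\frac{f(x)-f(y)}{\dist(x,y)}\le\eps\Big\},
\]
with isolated points included. Algorithm~\ref{alg} now chooses a trial point within distance $\delta_k$ of $x_k$ that achieves the fraction $\beta$ of the supremal model decrease over that ball. It stops if this supremum is zero.

\begin{theorem}\label{thm.general}
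In this setting, let Update~\ref{up.A} be used, let $\eps>0$, and suppose that $r:=(\eps/(2L))^{1/(q-1)}\le\delta_0$. Then, with a constant $C$ that also depends on $q$,
\[
\sum_{k\in\Scal}\min\{\dist(x_k,\Xcal_\eps),r\}\le C\,\frac{\Delta}{\eps}.
\]
In particular, at most $C\Delta L^{1/(q-1)}\eps^{-q/(q-1)}$ successful iterations start at distance more than $r$ from $\Xcal_\eps$.
\end{theorem}
\begin{proof}
Let $a_k:=\min\{\dist(x_k,\Xcal_\eps),r\}$, which satisfies condition (a) with the metric in place of the norm. Suppose that $a_k>0$, and let $B$ be the closed ball of radius $t:=\min\{\delta_k,a_k\}$ about $x_k$. Ekeland's variational principle~\cite{Eke74}, applied on $B$, gives $y\in B$ such that
\[
f(y)\le f_k-\eps\dist(x_k,y)
\quad\text{and}\quad
f(z)\ge f(y)-\eps\dist(y,z)\ \text{for all $z\in B$}.
\]
If $\dist(x_k,y)<t$, the second inequality puts $y$ in $\Xcal_\eps$, contrary to $t\le a_k$. Hence $\dist(x_k,y)=t$, and~\eqref{eq.taylorlike} with $t\le r$ gives
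\[
\pi_k\ge\beta(\eps t-Lt^q)\ge\tfrac12\beta\eps\min\{\delta_k,a_k\}.
\]
If $\delta_k\le a_k$, it follows that $|\rho_k-1|\le(\delta_k/r)^{q-1}/\beta$. So (b) holds with $c_0=(\beta(1-\eta_2))^{1/(q-1)}$. The proof of Lemma~\ref{lem.radius} applies unchanged and yields $\delta_k\ge a_k/C$. Therefore $f_k-f_{k+1}\ge\eps a_k/C$ for all $k\in\Scal$, and summing proves the result.
\end{proof}

Theorem~\ref{thm.general} covers any norm and any closed feasible set $X\subseteq\R^n$. Quadratic models of a function whose Hessian is H\"older continuous with exponent $\alpha$ give $q=2+\alpha$ and the order $\eps^{-(2+\alpha)/(1+\alpha)}$, which~\cite{Sir26} obtains for the gradient norm with a modified ratio test. Taylor models of degree $p$ of a function with Lipschitz continuous $p$th derivative give the order $\eps^{-(p+1)/p}$, which is that of the lower bound in~\cite{CDHS20}. The algorithm needs neither $q$ nor $L$. The theorem counts iterations only, and in this generality the subproblems may be hard to solve.

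\section{Conclusion}\label{sec.conclusion}

We have determined, up to a constant factor, how many iterates of a traditional trust region method can lie beyond a given distance from the approximately stationary points (Theorems~\ref{thm.count} and~\ref{thm.sharp}). At distance zero with bounded Hessians, the count has the order that Curtis, Lubberts, and Robinson obtained by controlling the radius directly. At distance $\sqrt{\eps_g/L}$ it has the optimal order, and one further step produces a stationary point in the usual sense (Theorem~\ref{thm.final}).

The upper bounds come from Lemma~\ref{lem.radius}. A measure that grows by at most the step length cannot outrun a radius that expands geometrically whenever it is small. As a result, every successful iteration decreases $f$ by a fixed multiple of $L\min\{\omega_k,\delta_0\}^3$, and every limit point is second-order stationary.

The results also clarify what the classical slow examples measure. On a Newton chain the gradient stays large because each iterate is slightly displaced in a direction of high curvature. Such a displacement can persist forever (Theorem~\ref{thm.fail}), but it does not slow the approach to stationary points, and it needs to be corrected only once.

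\end{document}
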